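# A Short Proof, by Prices, of the 2.5-Approximation for Trip-Vehicle Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Bei and Zhang showed that $2n$ ride requests in a metric space can be assigned to $n$ cars, two per car, in time $O(n^3)$ and at no more than 2.5 times the optimal driving distance. We give a short, self-contained proof of this guarantee for their algorithm. Their analysis overlays the computed solution on an optimal one and extracts two auxiliary matchings from the resulting cycles. We instead put a price on each driver, after which the theorem follows by regrouping one sum. The same prices yield a 2-approximation, by a modified algorithm, for any numbers of requests and cars when each car serves at most two requests.

## Introduction

A ride-sharing platform has to decide which passengers travel together and which car collects them. Each decision is a matching problem when a car serves two requests. Making both decisions so as to minimize the total driving distance is harder, and a natural approach is to make them one after the other.

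Bei and Zhang (2018) studied this approach for $n$ drivers and $2n$ requests in an arbitrary metric. Their main theorem says that two successive minimum weight matchings give a 2.5-approximation in time $O(n^3)$. The proof has three lemmas. The central one builds a graph from the algorithm's pairs and the optimal allocation, decomposes it into cycles, and cuts each cycle into three matchings. Two of these are assembled into driver assignments, whose weights are then averaged.

In this paper we prove the same theorem without that construction. Because the second matching has minimum weight, the drivers can be priced so that every pair gets its cheapest driver. Twice the weight of that matching is then a sum with one term per request and one term per driver. Such a sum does not depend on who rides with whom, so we can regroup it along the optimal rides and bound each ride separately.

The proof never examines how the two solutions overlap, and it has no case analysis. Its only lemma is the existence of the prices, which we prove in four sentences. These prices are also the dual values of the Hungarian method, so the standard way of achieving the running time already supplies them.

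After the proof, and separately from it, we show that the constant 2.5 is attained. We then apply the prices to the case in which the number of requests is not $2n$.

### Related Work

The closest work after Bei and Zhang's is that of Luo and Spieksma (2020; 2022), who change the weights in the two matchings and obtain ratio 2. They use the same cycle decomposition (Lemma 2 of their arXiv version). We take from them the ride-by-ride accounting and the estimate $u_{ji}\le 2u_{ij}$ below, which is also implicit in Bei and Zhang's Lemma 3. Luo and Spieksma's algorithms extend earlier ones for the two-to-one assignment problem (Goossens et al. 2012).

Prices that support an optimal assignment are classical (Egerváry 1931; Kuhn 1955; Koopmans and Beckmann 1957; Shapley and Shubik 1971). Their construction from path lengths is standard in fair division (Aragones 1995). Our contribution is to use them in place of the comparison between two solutions.

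Bei and Zhang asked for similar guarantees when the number $m$ of requests differs from $2n$. Li, Li, and Lee (2020) extend the ratio 2.5 to $m\le 2n$; we have not examined their proof. Luo and Spieksma (2020) sketch a 3-approximation for $m\ne 2n$ and leave open how to extend their 2-approximation. For larger capacities, see Zhao, Xiao, and Su (2026).

## Preliminaries

Distances are given by a function $w$ that is nonnegative, is symmetric, and obeys the triangle inequality. We write $w(x_1,\dots,x_r)$ for the length of the walk through $x_1,\dots,x_r$ in this order. The weight of a matching is the sum of its edge weights.

We use one external result, and only for running times: a minimum weight perfect matching in a graph with $N$ vertices can be computed in time $O(N^3)$ (Gabow 1990).

**Problem formulation.** Driver $k\in D=\{1,\dots,n\}$ starts at $d_k$. Request $i\in R=\{1,\dots,m\}$ asks for a trip from $s_i$ to $t_i$. Unless stated otherwise, $m=2n$. The shortest shared route for $i$ and $j$ that begins at $s_i$ has length

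$$u_{ij}=\min\{w(s_i,s_j,t_i,t_j),\ w(s_i,s_j,t_j,t_i)\}.$$

A *ride* $(k,\{i,j\})$ therefore costs

$$cost(k,\{i,j\})=\min\{w(d_k,s_i)+u_{ij},\ w(d_k,s_j)+u_{ji}\}.$$

An *allocation* $M$ is a set of rides containing every driver and every request exactly once. The goal is to minimize $cost(M)$, the total cost of its rides.

**Remark.** Bei and Zhang also consider the variant in which $w(s_i,t_i,s_j,t_j)$ is a third option in $u_{ij}$. The proofs of both theorems below apply to it word for word.

## Algorithm

The algorithm of Bei and Zhang first pairs the requests, judging a pair by its worse pickup order. It then assigns the drivers, judging a driver by the distance to the nearer pickup.

> **Algorithm 1** (Bei and Zhang 2018)
>
> **Input:** Distances $w$, the $2n$ requests and the $n$ drivers.
>
> 1. Compute a minimum weight perfect matching $M_1$ on $R$ for the weights $v^1(\{i,j\})=\max\{u_{ij},u_{ji}\}$.
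> 2. Compute a minimum weight perfect matching $M_2$ between $D$ and $M_1$ for the weights $v^2(k,\{i,j\})=\min\{w(d_k,s_i),w(d_k,s_j)\}$.
>
> **Output:** The allocation $M=M_2$.

### Analysis

**Theorem 1** (Bei and Zhang 2018) *For every instance with $m=2n$, and however ties are broken, Algorithm 1 takes time $O(n^3)$ and returns an allocation $M$ with $cost(M)\le\frac52\,cost(M^*)$, where $M^*$ is an optimal allocation.*

We first construct the prices.

**Lemma 2** *Let $v$ be any real weights on the complete bipartite graph between $D$ and $n$ groups, and let $\{(k,P_k):k\in D\}$ be a minimum weight perfect matching. Then there are real numbers $p_1,\dots,p_n$ such that*

$$v(k,P_k)+p_k\le v(l,P_k)+p_l\qquad\text{for all }k,l\in D.$$

**Proof** For drivers $k\neq l$, give the arc $k\to l$ the length $v(l,P_k)-v(k,P_k)$, the extra cost of handing $k$'s group to $l$. No directed cycle has negative length, since handing the groups along it would give a lighter perfect matching. Hence there is a shortest walk from each $k$ to driver $1$, and we let $p_k$ be its length. One such walk from $k$, not necessarily shortest, goes first to $l$ and continues optimally, so $p_k\le v(l,P_k)-v(k,P_k)+p_l$. $\square$

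**Proof** [of Theorem 1] The algorithm computes $O(n^2)$ weights and two matchings on $2n$ vertices each, so it takes time $O(n^3)$.

Apply Lemma 2 to $v^2$ and $M_2$, and give each of the two requests $i\in P_k$ the *fare* $f_i=v^2(k,P_k)+p_k$. Since $v^2(l,P_k)\le w(d_l,s_i)$, the lemma gives

$$f_i-p_l\le w(d_l,s_i)\qquad\text{for every request $i$ and every driver $l$.}\tag{1}$$

Write each ride $(k,\{i,j\})\in M^*$ with $i$ picked up first. Its cost is $a_k+u_{ij}$, where $a_k=w(d_k,s_i)$. The route from $s_i$ visits $s_j$, so $w(s_i,s_j)\le u_{ij}$. Moving $s_j$ to the front of that route adds at most $w(s_j,s_i)$ to its length. Hence

$$w(d_k,s_j)\le a_k+u_{ij}\qquad\text{and}\qquad u_{ji}\le 2u_{ij}.\tag{2}$$

Now

$$
\begin{aligned}
2\,cost(M)&\le 2v^1(M_1)+2v^2(M_2)\\
&=2v^1(M_1)+\sum_{i\in R}f_i-2\sum_{k\in D}p_k\\
&\le\sum_{(k,\{i,j\})\in M^*}\Big(2v^1(\{i,j\})+(f_i-p_k)+(f_j-p_k)\Big)\\
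&\le\sum_{(k,\{i,j\})\in M^*}\Big(4u_{ij}+a_k+(a_k+u_{ij})\Big)\ \le\ 5\,cost(M^*).
\end{aligned}
$$

The first line holds because each driver may begin at the nearer pickup. The second is the definition of the fares. The third uses the minimality of $M_1$ and regroups the fares and prices along $M^*$. The fourth uses (1) and (2). $\square$

**Remark.** The constant is attained in the main model, where both pickups precede both drop-offs. The example is a two-car instance of the kind that Luo and Spieksma (2020) use for their algorithm.

Take points $x,y,z$ at mutual distance 1, put two drivers at $x$, and let requests $1,2,3,4$ be $(x,y),(x,z),(y,y),(z,z)$. The pairs $\{1,4\}$ and $\{2,3\}$ have $v^1=3$, and the other four pairs have $v^1=2$. The algorithm may therefore choose $\{1,2\}$ and $\{3,4\}$, whose rides cost $2+3=5$. The rides for $\{1,3\}$ and $\{2,4\}$ cost $1+1=2$.

## Any Number of Requests

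The prices cancel whenever each driver is counted twice, and this can be arranged for any $m$ and $n$. An allocation now serves $\min\{m,2n\}$ requests and gives each driver at most two. We set $cost(k,\{i\})=w(d_k,s_i,t_i)$ and $cost(k,\emptyset)=0$. Following Luo and Spieksma, we weigh a pair by both of its pickup orders.

**Theorem 3** *For all $m$ and $n$, an allocation of cost at most twice the optimum can be computed in time $O((m+n)^3)$.*

**Proof** Form a graph $H$ with two vertices $i',i''$ for each request $i$ and two vertices, called *seats*, for each driver. Its edges are as follows.

| Edge | Weight | Present |
|---|---|---|
| $i'$ to a seat of $k$ | $w(d_k,s_i)$ | always |
| $i''$ to $j''$, for $i\neq j$ | $u_{ij}+u_{ji}$ | always |
| $i''$ to a seat of $k$ | $w(d_k,s_i)+2w(s_i,t_i)$ | if $m<2n$ |
| a seat to another seat | $0$ | if $m<2n$ |
| $i'$ to $i''$ | $0$ | if $m>2n$ |

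An optimal allocation $M^*$ gives a perfect matching of $H$:

- For a ride $(k,\{i,j\})$ with $i$ first, match $i'$ and $j'$ to the seats of $k$, and match $i''$ to $j''$. By (2), these edges weigh at most $2a_k+4u_{ij}$.
- For a ride $(k,\{i\})$, match $i'$ and $i''$ to the seats of $k$. These edges weigh $2\,cost(k,\{i\})$.
- Match the seats of an idle driver to each other, and match $i'$ to $i''$ for each unserved request $i$.

All these edges exist, because single and idle drivers occur only if $m<2n$, and unserved requests occur only if $m>2n$. So a minimum weight perfect matching $N$ of $H$ has weight $W\le 4\,cost(M^*)$.

The algorithm computes $N$ and reads off groups, each holding two seats:

- An edge $i''j''$ gives the group $\{i,j\}$, which holds the seats matched to $i'$ and $j'$.
- An edge from $i''$ to a seat gives the group $\{i\}$, which holds the seats matched to $i'$ and $i''$.
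- An edge between two seats gives an empty group, which holds those seats.

Every seat is held exactly once, so there are $n$ groups. They contain all requests if $m\le 2n$, and they are all pairs if $m\ge 2n$. The algorithm outputs a minimum weight perfect matching $M=\{(k,P_k)\}$ between drivers and groups for the weights $cost(k,P)$. Thus $M$ is an allocation, and the two matchings take time $O((m+n)^3)$.

Suppose that $P_k$ holds seats of drivers $l$ and $l'$, possibly equal. Let $W_k$ be the weight of the edges of $N$ at its seats and request vertices. Lemma 2 and the table give

$$2\,cost(k,P_k)+2p_k\le cost(l,P_k)+cost(l',P_k)+p_l+p_{l'}\le W_k+p_l+p_{l'}.$$

Sum over $k$. Each price occurs twice on both sides, so $2\,cost(M)\le W\le 4\,cost(M^*)$. $\square$

## Concluding Remarks and Open Questions

Once the drivers are priced, the guarantee of Bei and Zhang reduces to two triangle inequality estimates on a single optimal ride. The same lemma handles idle drivers, single passengers and unserved requests.

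We do not know whether a ratio below 2 can be achieved in polynomial time in general metrics. Another direction is larger cars. The prices still cancel when every driver is counted $c$ times, but forming groups of $c$ requests is no longer a matching problem.
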